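\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathscr D}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Adaptive Thinning of Delaunay Triangulations:\\ Convergence Rates for the Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive thinning approximates bivariate data by linear splines on Delaunay triangulations. It starts from all sites and repeatedly deletes the vertex whose loss does least harm. We prove convergence rates for this algorithm. For arbitrary sites in the unit square, including its corners, and for $1\le p<\infty$, the $\ell^p$-error at the sites is $O(k^{-\alpha/2})$ with $k$ vertices if the data come from a function in $W^{\alpha,q}$, $0<\alpha\le 2$, $q>2/\alpha$. This follows from an error bound which is valid for all data. The maximum norm is covered if only vertices of degree at most $11$ are deleted.

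For piecewise smooth images on an $n\times n$ grid with edges of finite length, the same rates hold as long as $k\ge Cn\ln n$. Some restriction of this kind is needed: for one straight edge and an unfavourable resolution of ties, the error stays bounded away from zero for $9\le k\le\sqrt n/200$. Finally, given a smooth pilot estimate, complexity penalized least squares can be restricted to the triangulations produced by thinning.
\end{abstract}

\section{Introduction}

The subject of this paper is the greedy algorithm by which images and terrains are approximated on adaptive Delaunay triangulations. We show that it attains the rates of nonlinear approximation theory on a wide range of function classes, and we examine how far this remains true in the presence of edges.

Our starting point is the work of \citet{DFLW} on complexity penalized least squares. One of their estimators minimises, over continuous linear splines on Delaunay triangulations, the residual sum of squares plus a multiple of the number of pieces. Its convergence rate rests on a bound for projections of noise and on a theorem of \citet{DI}, according to which good Delaunay triangulations exist. Neither result tells how to find such a triangulation from the data. The related problem of fitting data within a tolerance by a terrain with fewest triangles is NP-hard, see \citet{AS}. The approximation algorithms in that paper and in \citet{BBV} have very large running times, and their output need not be Delaunay. Recent results for priors on Delaunay meshes, see \citet{PLJ}, concern the posterior distribution.

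What is used in practice is \emph{adaptive thinning}. One begins with all pixels as vertices, deletes the one whose removal leaves the smallest error, restores the Delaunay property, and repeats. The idea goes back to the drop heuristic for terrains, see \citet{Lee}. It was developed by \citet{DFI2} for scattered data and by \citet{DDI} for image compression. The univariate case was examined in \citet{DFI1}. To our knowledge, no convergence rate has been proved for the bivariate algorithm, not even for twice continuously differentiable functions.

The theory of other adaptive schemes does not apply. Tree approximation, as in \citet{BS} and \citet{BD}, and greedy bisection, as in \citet{CM}, work with nested partitions. Under thinning the spline spaces are not nested. Nothing keeps the vertices well spaced, triangles may become arbitrarily long and flat, and a deleted vertex never returns. Thus one has to exclude that the algorithm runs into a configuration in which every further deletion is expensive.

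Let us describe the results informally. Data are given at $N$ sites in the unit square, and $\eta_k$ is the $\ell^p$-error at the sites when $k$ vertices are left. We allow $1\le p<\infty$, and also $p=\infty$ if only vertices of degree at most $11$ are deleted. Theorem~\ref{th:main} bounds $\eta_k$, for arbitrary data, in terms of their local deviation from affine functions. For samples of a function $f$ it implies
\begin{equation}\label{eq:intro}
\eta_k\le C\,|f|_{W^{\alpha,q}}\,k^{-\alpha/2},\qquad 0<\alpha\le2,\quad q>2/\alpha,
\end{equation}
with a constant independent of the sites, of their number and of the resolution of ties. This is the order of best $k$-term wavelet approximation on these classes. On the continuous domain, no continuous method with $k$ parameters has a better order, see \citet{DHM} and \citet{DeV}. The algorithm does not know $\alpha$ or $q$. It attains the rate $k^{-1}$ for point singularities like $|x-x_0|^\tau$, however small $\tau>0$ is.

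For piecewise smooth images on an $n\times n$ grid with edges of finite length, the rate in \eqref{eq:intro} persists for $k\ge Cn\ln n$. This allows to discard all but a fraction of order $\ln n/n$ of the pixels. The existence theorem of \citet{DI} might suggest that thinning performs well on horizon functions for much smaller $k$ too. Theorem~\ref{th:counter} shows that this can fail completely for $k\le\sqrt n/200$, at least if ties are resolved unfavourably. The range in between remains open.

The key is a property of \emph{every} planar Delaunay triangulation: a fixed fraction of its vertices can be deleted cheaply. The cost of deleting a vertex of small degree is governed by the shortest and the longest sides of the triangles involved, and angles play no role. These costs can be summed, because each Delaunay triangle has a private region, namely the ideal hyperbolic triangle in its circumdisc. The disjointness of such hulls is known from Thurston's stratification of planar domains, see \citet{KP}. Independent sets of vertices of small degree are the device of \citet{Kir}, applied to terrains by \citet{dBD}. Our measure of smoothness is a variant of the maximal functions in \citet{DS}.

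Section~\ref{se:setting} fixes the setting, and Section~\ref{se:weights} contains the geometric estimates. The general error bound is derived in Section~\ref{se:conv}. In Section~\ref{se:special} we apply it to smooth images, to images with edges and to penalized estimation. The counterexample is verified in an Appendix.

\section{The Setting}\label{se:setting}

Throughout, $\Omega=[0,1]^2$, and $B(x,r)$ is the closed disc with centre $x$ and radius $r$. The letters $C$ and $c$ denote positive absolute constants, unless a dependence is indicated. Their values may change from line to line.

\subsection{Delaunay Splines and Thinning}

Let $S\subset\Omega$ be a set of $N\ge5$ \emph{sites} which contains the four corners, and let $y=(y_s)_{s\in S}$ be real data. A set $X\subset S$ is \emph{admissible} if it contains the corners. Each admissible $X$ has a Delaunay triangulation $\D(X)$ of $\Omega$ with vertex set $X$. Since four sites may lie on a circle, a convention is needed. As usual, we lift $s$ to the height $|s|^2+\theta_s$, with fixed, small and generic numbers $\theta_s$, and project the lower convex hull. Only two properties will be used:
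\begin{itemize}
\item[(D1)] the open circumdisc of a triangle of $\D(X)$ contains no point of $X$;
\item[(D2)] a triangle of $\D(X)$ belongs to $\D(X')$ for each admissible $X'\subset X$ which contains its vertices.
\end{itemize}
The \emph{cell} of a vertex $v$ is the union of the triangles incident to $v$. By (D2), deletion of $v$ changes the triangulation only in this cell. We write $X\setminus v$ for $X\setminus\{v\}$.

Let $u_X$ be the continuous linear spline on $\D(X)$ which interpolates $y$ on $X$. For $1\le p\le\infty$ set
$$
\eta(X)=\|y-u_X\|_p,\qquad \|z\|_p=\Big(\frac1N\sum_{s\in S}|z_s|^p\Big)^{1/p},\qquad \|z\|_\infty=\max_{s\in S}|z_s|.
$$

\begin{definition}[Adaptive thinning]\label{def:AT}
Let $X_N=S$ and $X_{k-1}=X_k\setminus v_k$ for $k=N,\dots,5$, where $v_k$ is not a corner and is chosen as follows.
\begin{itemize}
\item[(i)] If $p<\infty$, then $v_k$ minimises $\eta(X_k\setminus v)$.
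\item[(ii)] If $p=\infty$, then among the vertices $v$ of degree at most $11$ it minimises the maximum of $|y_s-u_{X_k\setminus v}(s)|$ over the sites $s$ in the cell of $v$.
\end{itemize}
Ties are resolved arbitrarily. We write $\eta_k=\eta(X_k)$.
\end{definition}

Rule (i) with $p=2$ is the basic criterion for images. Rule (ii) is that of \citet{DFI2}, except for the bound on the degree. Candidates for (ii) always exist. In fact, in a triangulation with $k\ge5$ vertices,
\begin{equation}\label{eq:degree}
\text{at least $k/16$ vertices are not corners and have degree at most $11$.}
\end{equation}
This is plain for $k\le12$. For $k\ge13$ there are more than $k/2-4$ such vertices, since the degrees sum to less than $6k$.

\subsection{Local Oscillation}

Let $f$ be a bounded function on $\Omega$. For $x\in\Omega$ and $r>0$ set
$$
\osc(x,r)=\min_{A\text{ affine}}\ \sup_{\Omega\cap B(x,r)}|f-A|.
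$$
Oscillations below a tolerance $\varepsilon\ge0$ will be ignored, and the excess is measured on the scale of second derivatives:
\begin{equation}\label{eq:sigma}
w_\varepsilon(x)=\sup_{r>0}\frac{(\osc(x,r)-\varepsilon)_+}{r^2},\qquad
\sigma_k(f)=\inf_{\varepsilon\ge0}\Big(\varepsilon+\frac1k\int_\Omega w_\varepsilon(x)\,dx\Big).
\end{equation}
The numbers $\sigma_k(f)$ are finite and do not increase with $k$. In Section~\ref{se:smooth} they will be bounded by Sobolev seminorms and by the errors of best quadtree approximation.

\section{Triangles and their Weights}\label{se:weights}

In this section we attach a number $\kappa(T)$ to each triple of points. These numbers can be summed over a Delaunay triangulation, and they control the effect of a deletion.

\subsection{Weights and Two Comparison Estimates}

\begin{definition}
A \emph{weight} is a function $W:\Omega\times(0,\infty)\to[0,\infty)$ such that $W(x,r)$ does not increase with $r$ and
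\begin{equation}\label{eq:weight}
r^2W(x,r)\le R^2W(x',R)\quad\text{whenever}\quad |x-x'|\le R-r.
\end{equation}
Its \emph{envelope} is $w(x)=\sup_{r>0}W(x,r)$.
\end{definition}

Sums of weights are weights. Taking $R=r+|x-x'|$ gives
\begin{equation}\label{eq:shift}
W(x,r)\le(1+|x-x'|/r)^2\,W(x',r).
\end{equation}
In particular, $W(\cdot,r)$ is continuous and $w$ is measurable. The main example is
\begin{equation}\label{eq:Weps}
W_\varepsilon(x,r)=\sup_{\rho\ge r}\rho^{-2}(\osc(x,\rho)-\varepsilon)_+,
\end{equation}
with envelope $w_\varepsilon$. It satisfies \eqref{eq:weight}, because $|x-x'|\le R-r$ and $\rho\ge r$ imply $B(x,\rho)\subset B(x',\rho R/r)$.

Fix a weight $W$. For $a\in\Omega$ and $0<h\le\ell$ let
$$
\kappa(a;h,\ell)=h\int_h^{2\ell}W(a,r)\,dr .
$$
By monotonicity of $W$ and by \eqref{eq:weight},
\begin{equation}\label{eq:lower}
h\ell\,W(a,2\ell)\le\kappa(a;h,\ell),\qquad h^2W(a,h)\le4\kappa(a;h,\ell).
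\end{equation}
A \emph{triple} $T$ consists of three distinct points of $\Omega$, which may be collinear. Let $h_T$ and $\ell_T$ be the lengths of its shortest and its longest side, and let $a_T$ be an endpoint of a shortest side. Set
$$
\kappa(T)=\kappa(a_T;h_T,\ell_T).
$$
For $W\equiv1$ this is of the order $h_T\ell_T$, which can be much larger than the area of $T$.

\begin{lemma}\label{la:mono}
Let $K\ge1$, $h\le Kh'$, $\ell\le K\ell'$ and $|a-a'|\le Kh'$. Then $\kappa(a;h,\ell)\le C_K\,\kappa(a';h',\ell')$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $\kappa(a;h',\ell')\le(1+K)^2\kappa(a';h',\ell')$. Hence we may assume $a=a'$. Split the integral defining $\kappa(a;h,\ell)$ at $h'$ and $2\ell'$. For $r\le h'$ one has $W(a,r)\le(h'/r)^2W(a,h')$, so that this range contributes at most $h'^2W(a,h')$. The middle range contributes at most $K\kappa(a;h',\ell')$. The range $r\ge2\ell'$ contributes at most $2K^2h'\ell'W(a,2\ell')$. Now apply \eqref{eq:lower}.
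\end{proof}

The next estimate plays the role of a triangle inequality.

\begin{lemma}\label{la:exchange}
Let $T$ be a triple and $x\in\Omega\setminus T$. One can replace one point of $T$ by $x$ such that the resulting triple $T'$ satisfies $\kappa(T)\le C\kappa(T')$.
\end{lemma}

\begin{proof}
Write $T=\{a,b,c\}$, $h=h_T=|a-b|$ and $\ell=\ell_T$, with labels such that $t=|x-a|\le|x-b|$. Then $|a-c|\ge\ell/2$, $|b-c|\ge\ell/2$ and $|x-b|\ge\max(t,h/2)$.

If $t\ge\ell/4$, let $T'=\{a,b,x\}$. Then $h_{T'}\ge h/4$ and $\ell_{T'}\ge\ell/4$. If $t<\ell/4$, let $T'=\{x,b,c\}$. Then $|x-c|\ge\ell/4$, and therefore $h_{T'}\ge\max(t,h)/4$ and $\ell_{T'}\ge\ell/2$.

In both cases two points of $T'$ are within distance $4h_{T'}$ of $a$. One of them lies on the shortest side which defines $a_{T'}$, whence $|a_{T'}-a|\le5h_{T'}$. Since $|a_T-a|\le2h\le8h_{T'}$, Lemma~\ref{la:mono} applies with $K=13$.
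\end{proof}

\subsection{A Packing Inequality}

The following result is the only place where empty circumdiscs enter the upper bounds.

\begin{proposition}\label{prop:packing}
For each weight and each admissible set $X$,
$$
\sum_{T\in\D(X)}\kappa(T)\le C\int_\Omega w(x)\,dx.
$$
\end{proposition}

We identify $\R^2$ with $\mathbb C$ and regard the open circumdisc $B_T$ of a triangle $T$ as a Poincar\'e model of the hyperbolic plane. Let $I_T\subset B_T$ be the open ideal triangle with the same vertices as $T$. Its sides are circular arcs orthogonal to $\partial B_T$, and its construction commutes with M\"obius maps and reflections.

\begin{lemma}\label{la:disjoint}
The sets $I_T$, $T\in\D(X)$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $T\ne T'$ have intersecting circumdiscs. By (D1), neither disc is a proper subset of the other.

If the discs differ, their boundaries cross in two points. Send these to $0$ and $\infty$. After a rotation and possibly a reflection, $B_T=\{0<\arg z<\pi\}$ and $B_{T'}=\{\vartheta<\arg z<\vartheta+\pi\}$ with $0<\vartheta<\pi$. By (D1), the vertices of $T$ lie on the closed ray $\arg z=0$, and those of $T'$ on the closed ray $\arg z=\vartheta+\pi$. If the discs coincide, some side of $T$ separates the two triangles. Sending its endpoints to $0$ and $\infty$ gives the same situation with $\vartheta=0$.

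Rays orthogonal to the boundary are geodesics. Hence $I_T\subset\{0<\arg z<\pi/2\}$ and $I_{T'}\subset\{\vartheta+\pi/2<\arg z<\vartheta+\pi\}$, and these sectors are disjoint.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:packing}]
Let $\Pi:\R^2\to\Omega$ be the folding map generated by the reflections in the sides of $\Omega$. It is $1$-Lipschitz, fixes $\Omega$, and is an isometry on each square of the integer grid.

Let $T=\{a,b,c\}$ with $a=a_T$, $|a-b|=h=h_T$ and $\ell=\ell_T$. The M\"obius map
$$
\varphi(\zeta)=a+\frac{(a-c)\theta\zeta}{1-\theta\zeta},\qquad\theta=\frac{b-a}{b-c},
$$
sends $0,1,\infty$ to $a,b,c$. Since $|a-c|$ and $|b-c|$ lie in $[\ell/2,\ell]$, we have
$$
|\theta|\le2h/\ell,\qquad h/2\le|(a-c)\theta|\le2h.
$$
Suppose that $\varphi$ maps the upper half plane onto $B_T$; the other case is symmetric. Then the pole $1/\theta$ lies in the lower half plane. The rectangle
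$$
\Sigma=\{\xi+it:\ 0<\xi<1,\ 1<t<2\ell/h\}
$$
is contained in the ideal triangle with vertices $0,1,\infty$, and hence $\varphi(\Sigma)\subset I_T$.

On $\Sigma$ one has $|\zeta|\le2t$, and thus $|\theta\zeta|\le8$. Moreover,
$$
|1-\theta\zeta|=|\theta|\,|1/\theta-\zeta|\ge|\theta|t\ge|\theta\zeta|/2 .
$$
Together with $|1-\theta\zeta|\ge1-|\theta\zeta|$ this gives $1/3\le|1-\theta\zeta|\le9$. Consequently,
$$
|\varphi'(\zeta)|=\frac{|(a-c)\theta|}{|1-\theta\zeta|^2}\ge\frac h{162},\qquad|\varphi(\zeta)-a|\le12ht\le24\sqrt2 .
$$
By \eqref{eq:shift}, $W(a,ht)\le13^2\,w(\Pi\varphi(\zeta))$. A change of variables yields
$$
\kappa(T)=h^2\int_1^{2\ell/h}W(a,ht)\,dt\le C\int_{\varphi(\Sigma)}w(\Pi z)\,dz.
$$
The sets $\varphi(\Sigma)$ of different triangles are disjoint by Lemma~\ref{la:disjoint}. All of them lie in $[-34,35]^2$, and the integral of $w\circ\Pi$ over this square is $69^2\int_\Omega w$.
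\end{proof}

\subsection{The Cost of One Deletion}

Let now $f$ be bounded and $\varepsilon\ge0$, and let $W$ be any weight with
\begin{equation}\label{eq:dominate}
\osc(x,r)\le\varepsilon+r^2W(x,r)\qquad\text{for all }x\in\Omega,\ r>0.
\end{equation}
This holds whenever $W\ge W_\varepsilon$. We first consider four points.

\begin{lemma}\label{la:four}
Let $Z\subset\Omega$ consist of four points. Let $\lambda_z$, $z\in Z$, be real numbers with $\sum|\lambda_z|\le4$ and $\sum\lambda_zA(z)=0$ for all affine $A$. Then
$$
\Big|\sum_{z\in Z}\lambda_zf(z)\Big|\le C\Big(\varepsilon+\max_{T\subset Z}\kappa(T)\Big).
$$
\end{lemma}

\begin{proof}
Let $\ell$ be the diameter of $Z$ and $z_0\in Z$. Choose a best affine approximation $A$ of $f$ on $\Omega\cap B(z_0,2\ell)$. Its error $E$ satisfies
\begin{equation}\label{eq:E}
E\le\osc(a,3\ell)\le\varepsilon+9\ell^2W(a,2\ell)\qquad\text{for each }a\in Z.
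\end{equation}
Set $g=f-A$. We claim that for distinct $a,b\in Z$ and $h=|a-b|$,
\begin{equation}\label{eq:two}
|g(a)-g(b)|\le C\big(\varepsilon+\kappa(a;h,\ell)\big).
\end{equation}
Let $r_j=2^jh$ for $0\le j\le J$, where $J$ is maximal with $r_J\le\ell$. Let $A_j$ be a best affine approximation on $\Omega\cap B(a,r_j)$, with error $E_j$, and put $A_{J+1}=A$, $E_{J+1}=E$. The set $\Omega\cap B(a,r_j)$ contains a square of side $r_j/4$, on which $|A_j-A_{j+1}|\le E_j+E_{j+1}$. Hence $|\nabla(A_j-A_{j+1})|\le C(E_j+E_{j+1})/r_j$, and
$$
|g(a)-g(b)|\le2E_0+h\sum_{j=0}^J|\nabla(A_j-A_{j+1})|\le C\sum_{j=0}^{J+1}2^{-j}E_j .
$$
For $j\le J$, \eqref{eq:dominate} and \eqref{eq:weight} give
$$
2^{-j}E_j\le2^{-j}\varepsilon+hr_jW(a,r_j)\le2^{-j}\varepsilon+4h\int_{r_j}^{2r_j}W(a,r)\,dr.
$$
The last term is at most $(h/\ell)E$, which is bounded by \eqref{eq:E} and \eqref{eq:lower}. This proves \eqref{eq:two}.

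Take now a minimum spanning tree of $Z$, with edges $\{a_i,b_i\}$ of lengths $h_1\le h_2\le h_3$. Then $\ell\le3h_3$. Let $m_i$ be the sum of the $\lambda_z$ over the component of $b_i$ after removal of the $i$th edge. Since $\sum\lambda_z=0$, we have $|m_i|\le2$ and
$$
\sum_z\lambda_zf(z)=\sum_z\lambda_zg(z)=\sum_{i=1}^3m_i\big(g(b_i)-g(a_i)\big).
$$
The same summation for the coordinate functions gives $\sum m_i(b_i-a_i)=0$. Hence $|m_3|\le4h_2/h_3\le12h_2/\ell$. By \eqref{eq:E} and \eqref{eq:lower}, the third term is at most $2|m_3|E\le C(\varepsilon+\kappa(a_2;h_2,\ell))$ in modulus. The first two terms are bounded by \eqref{eq:two}.

It remains to bound $\kappa(a_i;h_i,\ell)$ for $i=1,2$. Remove the third edge, and choose a point $z$ in the component which does not contain $a_i$ and $b_i$. By minimality of the tree, its distance from both is at least $h_3$. The triple $T=\{a_i,b_i,z\}$ thus has $h_T=h_i$ and $\ell_T\ge\ell/3$. Lemma~\ref{la:mono} yields $\kappa(a_i;h_i,\ell)\le C\kappa(T)$.
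\end{proof}

Let $v\in X$ not be a corner. Call the triangles of $\D(X)$ in the cell of $v$ \emph{old}, and those of $\D(X\setminus v)$ in this cell \emph{new}. Denote by $K(v)$ the sum of $\kappa(T)$ over all old and all new triangles.

\begin{proposition}\label{prop:delete}
Assume \eqref{eq:dominate}. If $v$ has degree at most $11$, and $y$ agrees with $f$ at $v$ and at its neighbours, then
$$
\sup_\Omega|u_X-u_{X\setminus v}|\le C\big(\varepsilon+K(v)\big).
$$
\end{proposition}

\begin{proof}
The cell is a simple polygon whose vertices are the neighbours of $v$. Each of its sides forms an old triangle with $v$, with one exception: if $v\in\partial\Omega$, one side passes through $v$. We call the other sides \emph{ordinary}.

We first show that for each side $ab$ of a new triangle
\begin{equation}\label{eq:side}
\kappa(\{v,a,b\})\le C\,K(v).
\end{equation}
This is plain if $ab$ is ordinary. Otherwise, $ab$ and a chain of $j\ge2$ ordinary sides bound a part of the cell. Let $abc$ be the new triangle in this part which is adjacent to $ab$. By Lemma~\ref{la:exchange},
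$$
\kappa(\{v,a,b\})\le C\max\big\{\kappa(\{a,b,c\}),\,\kappa(\{v,a,c\}),\,\kappa(\{v,c,b\})\big\}.
$$
The first triple is new, and $ac$ and $cb$ are ordinary or cut off shorter chains. Since $j\le11$, induction on $j$ proves \eqref{eq:side}.

Fix a point $x$ of the cell which lies on no line through two points of $X$. For an ordered triple $(a,b,c)$ let $U_{abc}=0$ if $x$ is not in its convex hull. Otherwise let $U_{abc}$ be the value at $x$ of the affine interpolant of $f$ at $a,b,c$, multiplied by the sign of the orientation. For a positively oriented new triangle $abc$ set
$$
\Delta_{abc}=U_{abc}-U_{vab}-U_{vbc}-U_{vca}.
$$
In the sum over all new triangles, each diagonal occurs with both orientations and cancels. The ordinary sides produce the old triangles, and a side through $v$ produces zero. Therefore
$$
\sum_{abc\text{ new}}\Delta_{abc}=u_{X\setminus v}(x)-u_X(x).
$$
Each $\Delta_{abc}$ is a linear combination of the values of $f$ at $v,a,b,c$, with coefficients of total modulus at most $4$. If $f$ is affine, then $U_{abc}$ is $f(x)$ times the winding number of the closed path $abc$ about $x$. The four paths cancel, and so $\Delta_{abc}=0$ in this case. Hence Lemma~\ref{la:four} applies, and with \eqref{eq:side} it gives $|\Delta_{abc}|\le C(\varepsilon+K(v))$. There are at most nine new triangles. By continuity the bound extends to all $x$ in the cell, and outside the cell the two splines agree.
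\end{proof}

\section{Convergence}\label{se:conv}

We now combine the geometric estimates. First we show that every Delaunay triangulation has many cheap vertices, and then we follow the algorithm.

\subsection{Many Vertices are Cheap}

A set $V\subset X$ is \emph{$\delta$-removable} if its elements are pairwise non-adjacent, are not corners, have degree at most $11$, and satisfy $\sup_\Omega|u_X-u_{X\setminus v}|\le\delta$.

With a view to edges, we admit several bounded functions $f_1,\dots,f_m$ on $\Omega$. A vertex is \emph{regular} if there is an $i$ such that $y$ agrees with $f_i$ at this vertex and at all its neighbours.

\begin{proposition}\label{prop:cheap}
Let $X$ be admissible with $k\ge5$ points, of which at most $k/32$ are not regular. Then $X$ contains a $\delta$-removable set of at least $k/768$ points, where $\delta=C\sum_i\sigma_k(f_i)$.
\end{proposition}

\begin{proof}
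By \eqref{eq:degree}, at least $k/32$ vertices are regular, are not corners, and have degree at most $11$. Choosing them one by one and discarding neighbours, we find among them a set $V_0$ of at least $k/384$ pairwise non-adjacent vertices.

Fix tolerances $\varepsilon_i\ge0$, and let $W$ be the sum of the weights \eqref{eq:Weps} for the pairs $(f_i,\varepsilon_i)$. Then \eqref{eq:dominate} holds for each $f_i$ with $\varepsilon=\sum\varepsilon_i$.

The cells of the points in $V_0$ have disjoint interiors. Their old triangles belong to $\D(X)$. Their new triangles have no vertex in $V_0$, and by (D2) they all belong to $\D(X\setminus V_0)$. Two applications of Proposition~\ref{prop:packing} give
$$
\sum_{v\in V_0}K(v)\le C\int_\Omega w .
$$
Hence at least half of the points in $V_0$ satisfy $K(v)\le Ck^{-1}\int_\Omega w$. By Proposition~\ref{prop:delete}, they form a $\delta$-removable set with $\delta=C(\varepsilon+k^{-1}\int_\Omega w)$. Since $X$ has only finitely many subsets, we may pass to the infimum over the $\varepsilon_i$.
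\end{proof}

\subsection{Convergence Rates}

The following theorem is the central result. It assumes no smoothness, and it applies to each bounded extension $f$ of the data.

\begin{theorem}\label{th:main}
Let $1\le p\le\infty$, let $f$ be bounded on $\Omega$, and let $y_s=f(s)$ for $s\in S$. Every run of adaptive thinning according to Definition~\ref{def:AT} satisfies
$$
\eta_k\le C_p\sum_{i\ge0:\ 2^ik\le N}\sigma_{2^ik}(f),\qquad 4\le k\le N,
$$
where $C_p$ depends on $p$ only.
\end{theorem}

The part of the proof which concerns the algorithm will be used again for images with edges. We state it as a lemma.

\begin{lemma}\label{la:greedy}
Let $4\le k\le N$ and $\delta_k\ge\delta_{k+1}\ge\dots\ge0$. Suppose that every admissible set with $j>k$ points contains a $\delta_j$-removable set of at least $j/768$ points. Then
$$
\eta_k\le C_p\sum_{i\ge0:\ 2^ik\le N}\delta_{2^ik}.
$$
\end{lemma}

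\begin{proof}
Let first $p<\infty$. Fix $j>k$, and let $V\subset X_j$ be such a removable set. The difference $u_{X_j\setminus v}-u_{X_j}$ vanishes wherever the hat function of $v$ does. For non-adjacent vertices, the sets on which the hat functions are positive are disjoint. Thus at each site at most one of the deletions has an effect, and this effect is at most $\delta_j$. By Minkowski's inequality,
$$
\sum_{v\in V}\big(\eta(X_j\setminus v)^p-\eta_j^p\big)\le(\eta_j+\delta_j)^p-\eta_j^p .
$$
The greedy choice is at least as good as the average over $V$, and so
\begin{equation}\label{eq:step}
\eta_{j-1}^p\le\eta_j^p+\frac{768}j\big((\eta_j+\delta_j)^p-\eta_j^p\big).
\end{equation}
The right hand side increases with $\eta_j$. With $H=\max(\eta_j,\delta_j)$ and $b=768\cdot2^{p-1}$ we obtain
$$
\eta_{j-1}^p\le H^p+pH^{p-1}\,b\,\delta_j/j\le(H+b\,\delta_j/j)^p .
$$
Since $\eta_N=0$, downward induction gives $\eta_k\le\delta_k+b\sum_{j=k+1}^N\delta_j/j$. The terms with $2^ik<j\le2^{i+1}k$ sum to at most $\delta_{2^ik}$, which proves the assertion.

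Let now $p=\infty$. Take again $j>k$ and a removable set $V\subset X_j$. Call $v\in V$ \emph{intact} as long as neither $v$ nor one of its neighbours in $\D(X_j)$ has been deleted. By (D2), an intact vertex keeps its old and its new triangles. It is therefore a candidate in rule (ii), with local error at most $\eta_j+\delta_j$. As long as there is an intact vertex, the global error consequently stays at most $\eta_j+\delta_j$.

Each deleted vertex has degree at most $11$ and spoils at most $12$ intact vertices. Hence this stage lasts for at least $j/(12\cdot768)$ steps, unless $X_k$ is reached earlier. Start the first stage at $j=N$, and each further one where the previous one ends. Only a bounded number of stages start in each range $2^ik<j\le2^{i+1}k$, and each of these adds at most $\delta_{2^ik}$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
With $m=1$ and $f_1=f$, all vertices are regular. By Proposition~\ref{prop:cheap}, Lemma~\ref{la:greedy} applies with $\delta_j=C\sigma_j(f)$.
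\end{proof}

\begin{remark}
The bound is stable under perturbations such as quantisation. Suppose that only $|y_s-f(s)|\le\tau$. Changing $f$ to $y$ on $S$ increases $\osc$, and hence $\sigma_k$, by at most $\tau$. The bound for $\eta_k$ increases by at most $C_p\,\tau\log_2(2N/k)$.
\end{remark}

\begin{remark}
\citet{DDI} also use a rule which looks two steps ahead. It finds a pair of vertices whose joint deletion leaves the smallest error, and deletes one of the two. Let $p<\infty$, and let $X_j'$ be the current set $X_j$ without this pair. The surviving member, together with any further vertex which is not a corner, competes in the next step. Hence $\eta(X_{j-1}')\le\min_v\eta(X_j'\setminus v)$. This is all that was used for \eqref{eq:step}. Since $X_N'$ is at least as good as two greedy steps, the bound of Theorem~\ref{th:main} holds for the sets $X_{k+2}'$, which have $k$ points.
\end{remark}

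\section{Special Classes of Images}\label{se:special}

We turn to the consequences of Theorem~\ref{th:main}. Unless stated otherwise, $1\le p\le\infty$, and thinning is carried out as in Definition~\ref{def:AT}.

\subsection{Smooth Images and Point Singularities}\label{se:smooth}

Write $|f|_{W^{\alpha,q}}$ for the Sobolev seminorm on $\Omega$, of Gagliardo type if $\alpha$ is not an integer. For $\alpha q>2$ we take the continuous representative of $f$.

\begin{theorem}\label{th:sobolev}
Let $0<\alpha\le2$, $2/\alpha<q<\infty$ and $f\in W^{\alpha,q}(\Omega)$. Then $\sigma_k(f)\le C_{\alpha,q}|f|_{W^{\alpha,q}}k^{-\alpha/2}$. Consequently, for $y=f|_S$,
$$
\eta_k\le C_{\alpha,q,p}\,|f|_{W^{\alpha,q}}\,k^{-\alpha/2},\qquad4\le k\le N.
$$
The same holds for the H\"older classes of order $\alpha$, with $\mathscr C^{0,1}$ for $\alpha=1$ and $\mathscr C^{1,1}$ for $\alpha=2$, and their seminorms.
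\end{theorem}

\begin{proof}
Let $\phi(x)=\sup_{r>0}r^{-\alpha}\osc(x,r)$. Only radii with $r^\alpha\phi(x)>\varepsilon$ contribute to $w_\varepsilon(x)$. Since $\alpha\le2$, it follows that $w_\varepsilon\le\varepsilon^{1-2/\alpha}\phi^{2/\alpha}$ for $\varepsilon>0$. The choice $\varepsilon=\|\phi\|_{L^{2/\alpha}}k^{-\alpha/2}$ in \eqref{eq:sigma} gives
$$
\sigma_k(f)\le2\,\|\phi\|_{L^{2/\alpha}(\Omega)}\,k^{-\alpha/2}.
$$
In the H\"older case, $\phi$ is bounded by a multiple of the seminorm.

In the Sobolev case it suffices to consider $r\le\sqrt2$. The set $U=\Omega\cap B(x,r)$ is convex, has diameter at most $2r$, and contains a square of side $r/4$. On such sets, the Bramble--Hilbert lemma, see \citet{DuS} for fractional orders, and the Sobolev embedding give
$$
\osc(x,r)\le C_{\alpha,q}\,r^{\alpha-2/q}\,|f|_{W^{\alpha,q}(U)}.
$$
There is an integrable $G\ge0$, vanishing off $\Omega$, with $\int G=|f|^q_{W^{\alpha,q}}$ and $|f|^q_{W^{\alpha,q}(U)}\le\int_UG$ for all these $U$. For integer $\alpha$ it is the integrand of the seminorm, and otherwise it is the inner integral over $\Omega$ in the Gagliardo seminorm. Thus $\phi^q$ is bounded by a multiple of the Hardy--Littlewood maximal function of $G$. The weak type inequality shows that $\{\phi>t\}$ has area at most $C_{\alpha,q}|f|^q_{W^{\alpha,q}}t^{-q}$. Since $q>2/\alpha$ and $\Omega$ has area $1$, this implies $\|\phi\|_{L^{2/\alpha}}\le C_{\alpha,q}|f|_{W^{\alpha,q}}$.

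Finally, the sum in Theorem~\ref{th:main} is bounded by a geometric series.
\end{proof}

The function $|x-x_0|^\tau$ belongs to $W^{2,q}(\Omega)$ for some $q>1$ whenever $\tau>0$. Hence thinning attains the rate $k^{-1}$ for it, also with $p=\infty$. Interpolation on uniform meshes only gives $k^{-\tau/2}$ in the maximum norm if $\tau<2$.

One can also compare with adaptive quadtrees, without reference to function spaces. For a square $Q$ let $3Q$ be the concentric square of triple side length. Define
$$
e_m(f)=\min_{\mathscr Q}\ \max_{Q\in\mathscr Q}\ \min_{A\text{ affine}}\ \sup_{\Omega\cap3Q}|f-A|,
$$
where $\mathscr Q$ runs through the partitions of $\Omega$ into at most $m$ dyadic squares.

\begin{theorem}\label{th:tree}
For every bounded $f$ one has $\sigma_k(f)\le\frac2k\sum_{m\le k}e_m(f)$. In particular, if $y=f|_S$ and $e_m(f)\le Rm^{-\tau}$ for all $m$, with $0<\tau<1$, then $\eta_k\le C_{\tau,p}Rk^{-\tau}$.
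\end{theorem}

\begin{proof}
Let $h_m(x)$ be the side length of the square containing $x$ in an optimal partition for $e_m$. Then $\int_\Omega h_m^{-2}\le m$, and $\osc(x,r)>e_m$ implies $r>h_m(x)$. Since $\osc\le e_1$ everywhere,
$$
w_{e_k}(x)\le\sum_{m=2}^k(e_{m-1}-e_m)\,h_m(x)^{-2}.
$$
Hence $k\sigma_k\le ke_k+\sum_{m=2}^km(e_{m-1}-e_m)\le2\sum_{m\le k}e_m$. The second assertion follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{Images with Edges}

Let $\Gamma\subset\Omega$ be a nonempty closed set of edges, and let $d(x)$ be the distance of $x$ from $\Gamma$.

\begin{hypothesis}\label{hyp}
There are numbers $n\ge2$ and $L\ge1$ and bounded functions $f_1,\dots,f_m$ on $\Omega$ such that
\begin{itemize}
\item[(H1.1)] distinct sites have distance at least $1/n$;
\item[(H1.2)] for each $r>0$ the set $\{x\in\Omega:d(x)\le r\}$ has area at most $Lr$;
\item[(H1.3)] for each component of $\Omega\setminus\Gamma$ there is an $i$ such that $y_s=f_i(s)$ at all sites $s$ of this component with $d(s)>1/n$.
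\end{itemize}
\end{hypothesis}

The pixel grid $\{0,1/n,\dots,1\}^2$ satisfies (H1.1). Finitely many curves of finite length satisfy (H1.2), and corners, junctions and filaments are allowed. The data within one pixel of $\Gamma$ are arbitrary.

\begin{theorem}\label{th:edges}
There is an absolute constant $C_0$ such that, under Hypothesis~\ref{hyp},
$$
\eta_k\le C_p\sum_{j=1}^m\ \sum_{i\ge0:\ 2^ik\le N}\sigma_{2^ik}(f_j)\qquad\text{for }C_0Ln\ln n\le k\le N.
$$
If all $f_j$ lie in $W^{\alpha,q}(\Omega)$ with $0<\alpha\le2$ and $2/\alpha<q<\infty$, then in this range $\eta_k\le C_{\alpha,q,p}\,k^{-\alpha/2}\sum_j|f_j|_{W^{\alpha,q}}$.
\end{theorem}

\begin{proof}
We count the triangles close to $\Gamma$ by means of the function
$$
W(x,r)=\frac n{1/n+r+d(x)}.
$$
It is a weight. Indeed, if $|x-x'|\le R-r$, then $R+d(x')\le2R-r+d(x)$, and $2R-r\le R^2/r$. By (H1.2),
$$
\int_\Omega w\le n\int_0^\infty\frac{\min(Lr,1)}{(1/n+r)^2}\,dr\le CLn\ln n .
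$$
Let $X$ be admissible, and let $T\in\D(X)$ meet $\{d\le1/n\}$. By (H1.1), $1/n\le h_T\le\ell_T$, and thus $d(a_T)\le2\ell_T$. Hence $W(a_T,2\ell_T)\ge n/(5\ell_T)$, and \eqref{eq:lower} gives $\kappa(T)\ge1/5$. By Proposition~\ref{prop:packing}, there are at most $CLn\ln n$ such triangles.

If a vertex is incident to none of them, its cell lies in one component of $\Omega\setminus\Gamma$, and the vertex is regular by (H1.3). Thus for $C_0$ large enough, Proposition~\ref{prop:cheap} applies to all admissible sets with at least $C_0Ln\ln n$ points. Lemma~\ref{la:greedy} and Theorem~\ref{th:sobolev} complete the proof.
\end{proof}

This includes point samples of the generalised horizon functions of \citet{DFLW}, whose two pieces are in $W^{\alpha,2}$ with $1<\alpha<2$. We assume here that the horizon stays away from the top and the bottom of $\Omega$, so that the pieces can be extended. For $k\ge C_0Ln\ln n$, thinning then has the rate $k^{-\alpha/2}$ of the existence theorem used in that paper.

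In this range the edge can still be resolved pixel by pixel. For small $k$ one would need long thin triangles between closely paired vertices on the two sides of the edge. Thinning may discard these pairs at a time when this costs nothing.

\begin{theorem}\label{th:counter}
Let $1\le p<\infty$, let $n$ be odd and sufficiently large, and let $S=\{0,1/n,\dots,1\}^2$. Let $y=1$ on the upper half of $S$ and $y=0$ on the lower half. There is an admissible set of $8$ points with error zero. Nevertheless, for a suitable resolution of ties, adaptive thinning has
$$
\eta_k\ge1/100\qquad\text{for all }\ 9\le k\le\sqrt n/200.
$$
\end{theorem}

The proof is given in the Appendix. The theorem excludes any bound for horizon functions which tends to zero with $k$, uniformly in $n$ and in the resolution of ties. We do not know whether a particular rule for ties avoids the failure, nor what happens for $k$ between $\sqrt n$ and $n\ln n$.

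\subsection{Complexity Penalized Estimation}

Finally, we return to noisy data $Y=f+\xi$, where $f\in\R^S$ is the unknown signal. As in \citet{DFLW}, we assume that there is $\beta>0$ with
\begin{equation}\label{eq:noise}
\mathbb P\Big(\Big|\sum_s\mu_s\xi_s\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{\beta\sum_s\mu_s^2}\Big)\qquad\text{for all }\mu\ne0,\ t>0.
\end{equation}
We make no assertion on thinning applied to $Y$ itself, which would interpolate the noise. Instead, let $\tilde y$ be a \emph{pilot estimate}, that is, any function of $Y$ with values in $\R^S$. Apply thinning with $p=2$ to $\tilde y$. Let $(\hat k,\hat f)$ minimise
$$
\gamma k+\|Y-u\|_2^2
$$
over $4\le k\le N$ and all linear splines $u$ on $\D(X_k)$. This requires fewer than $N$ least squares fits, whereas the unrestricted problem involves $2^{N-4}$ vertex sets.

\begin{theorem}\label{th:estimator}
Assume \eqref{eq:noise} and $64\beta\ln N/N\le\gamma\le1$. With probability at least $1-N^{-2}$,
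\begin{equation}\label{eq:oracle}
\|\hat f-f\|_2^2+\gamma\hat k\le6\|\tilde y-f\|_2^2+\min_{4\le k\le N}\big(6\eta_k^2+3\gamma k\big).
\end{equation}
If $\tilde y$ is the restriction of a function with $W^{\alpha,q}$-seminorm at most $R$, where $0<\alpha\le2$ and $2/\alpha<q<\infty$, then the minimum is at most $C_{\alpha,q}(1+R^2)\gamma^{\alpha/(\alpha+1)}$.
\end{theorem}

\begin{proof}
For an admissible $X$ with $k$ points, let $\pi_X$ be the orthogonal projection in $\R^S$ onto the span of $f$ and the splines on $\D(X)$. The Euclidean unit sphere of this space has a $1/2$-net of at most $5^{k+1}$ points. By \eqref{eq:noise},
$$
\mathbb P\big(\|\pi_X\xi\|_2^2>\gamma k/4\big)\le2\cdot5^{k+1}e^{-N\gamma k/(16\beta)}\le2\cdot5^{k+1}N^{-4k}.
$$
There are at most $N^k$ such sets. Summing over $k\ge4$ shows that, with probability at least $1-N^{-2}$, none of these events occurs. Then every spline $u$ on a Delaunay triangulation with $k$ vertices satisfies
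$$
2|\langle\xi,u-f\rangle|\le\tfrac12\|u-f\|_2^2+\tfrac12\gamma k,
$$
where the inner product is the one of $\|\cdot\|_2$. Compare $\hat f$ with the interpolant $u$ of $\tilde y$ on $X_k$, expand the squares, and apply this bound to both splines. The result is
$$
\|\hat f-f\|_2^2+\gamma\hat k\le3\|u-f\|_2^2+3\gamma k,
$$
which implies \eqref{eq:oracle}. For the last assertion use Theorem~\ref{th:sobolev} with $k=4\lceil\gamma^{-1/(\alpha+1)}\rceil$, or take $k=N$ if this is smaller.
\end{proof}

\begin{remark}
Along the pixel grids, the Borel--Cantelli lemma shows that \eqref{eq:oracle} holds almost surely for all large $n$. Suppose that the pilots have bounded seminorms and squared errors $O(\gamma_n^{\alpha/(\alpha+1)})$. Then the Delaunay estimator has this rate too, and it has $O(\gamma_n^{-1/(\alpha+1)})$ vertices. The rate is the noise term in the theorem of \citet{DFLW} for the exact minimiser. The standard source of pilots which are as smooth as the signal is soft thresholding, see \citet{Don}.
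\end{remark}

\section{Appendix}

It remains to verify the counterexample.

\begin{proof}[Proof of Theorem \ref{th:counter}]
We use pixel units and write $n=2H-1$. The sites are $\{0,\dots,n\}\times\{1-H,\dots,H\}$, and $y=1$ exactly on the rows $1,\dots,H$.

The four corners and the four end points of the rows $0$ and $1$ span three rectangles whose closed circumdiscs contain no further one of these points. Hence these $8$ points have error zero.

Let $g$ be the largest even integer not exceeding $\sqrt n/4$, so that $g\ge\sqrt n/5$ for large $n$. Let $X^*$ consist of the $8$ points above and of the \emph{inner points}
$$
(jg/2,\,0)\ \text{ for odd }j,\qquad(jg/2,\,1)\ \text{ for even }j,\qquad1\le j\le2n/g-1.
$$
Distinct abscissae in $X^*$ differ by at least $g/2$. Consecutive points within row $0$, or within row $1$, have distance at most $2g$. Moreover, $|X^*|\ge\sqrt n$.

\emph{Step 1: thinning can reach $X^*$.} Delete first all sites off the rows $0$ and $1$, except the corners. Then delete the sites in these two rows which are not in $X^*$. We claim that throughout, consecutive vertices in each of the two rows are joined by an edge. It suffices to find a closed disc with these two vertices on its boundary which contains no other vertex.

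In the first phase, the disc whose diameter joins two adjacent pixels will do. In the second phase, take for row $1$ the disc with centre at height $1+2g^2$. Its radius is at most $2g^2+1/4$, and so it lies strictly between the rows $0$ and $H$. Row $0$ is symmetric.

Thus no triangle crosses row $0$ or row $1$, and the spline equals $y$ at all sites. Each of the deletions leaves error zero and is therefore a permitted greedy step.

From now on let $X\subset X^*$ be any admissible set with $9\le|X|\le\sqrt n/200$. It contains an inner point. We show that $\eta(X)\ge1/100$.

\emph{Step 2: the two rows shield little.} Call an interval of row $0$ a \emph{base} if it forms a triangle of $\D(X)$ with a lower corner. Define bases in row $1$ likewise, with upper corners. Let $b_0$ and $b_1$ be the total lengths of the bases in the two rows. We claim that
\begin{equation}\label{eq:bases}
b_0+b_1\le3n/2 .
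\end{equation}
Suppose not. Then the abscissae covered by bases of both rows have measure more than $n/2$. The abscissae of $X$ divide $[0,n]$ into gaps, and the gaps shorter than $100\sqrt n$ have total length less than $n/2$. Hence some gap of length at least $100\sqrt n$ lies in a base $J_0$ of row $0$ and in a base $J_1$ of row $1$.

If $J_0\ne J_1$, an endpoint of one of them lies in the interior of the other. Its distances from the two ends of the latter are at least $g/2$ and $100\sqrt n$. If $J_0=J_1$, both are $[0,n]$, since the inner points of the two rows have different abscissae. An inner point of $X$ then has distances at least $g/2$ and $n/2$ from the ends. In either case there are a base $[a,b]$ in one row and a vertex with abscissa $x$ in the other row such that
$$
(x-a)(b-x)\ge50g\sqrt n\ge10n .
$$
The triangle of this base has height $H-1$, and its other two sides have length at most $\sqrt2\,n$. Its circumradius is therefore at most $n^2/(H-1)\le3n$. The power of the vertex with respect to the circumcircle is at most $-(x-a)(b-x)+1+6n<0$. This contradicts (D1) and proves \eqref{eq:bases}.

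\emph{Step 3: the error.} A triangle whose three vertices carry the value $0$ either has a base or contains the bottom side of the square. The latter holds for at most one triangle. The value $1$ is symmetric. By \eqref{eq:bases}, the triangles with three equal values have total area at most
$$
(H-1)\big(n+(b_0+b_1)/2\big)\le7n^2/8 .
$$
On each of the remaining triangles, $u_X$ or $1-u_X$ is a barycentric coordinate. Hence $1/4\le u_X\le3/4$ on a quadrilateral which covers half of its area. These quadrilaterals have total area at least $n^2/16$. There are $O(\sqrt n)$ of them, each with perimeter $O(n)$. They thus contain at least $n^2/16-O(n^{3/2})$ sites, and at each of these the error is at least $1/4$. For large $n$ we obtain $\eta(X)\ge\|y-u_X\|_1\ge1/100$.
\end{proof}

\end{document}
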